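\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\cov}{\mathbb{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\define}{\triangleq}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cly}{Corollary}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{The Variance of Spearman's rho in Normal and Contaminated Normal Models: Closed Form, Transcendence and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact variance of Spearman's rho (SR) in bivariate normal samples is known in terms of two tabulated integrals. We evaluate both explicitly in dilogarithms, and do the same for the integral in the covariance of SR and Kendall's tau (KT). The three integrals are proved to be algebraically independent over the elementary functions. In particular, the variance is an elementary function of the correlation $\rho$ exactly when the sample size is $n\le3$. For every $n$ the variance is shown to decrease strictly in $|\rho|$, and to lie between two elementary bounds whose ratio is below $1.23$. The usual large-sample formula always underestimates it, and is asymptotically correct if and only if $n\sqrt{1-\rho^2}\to\infty$. Finally, the exact variance is extended to the contaminated normal model.
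\end{abstract}
\begin{IEEEkeywords}
Bivariate normal, contaminated normal model, dilogarithm, integration in finite terms, orthant probability, Spearman's rho.
\end{IEEEkeywords}

\section{Introduction}
Rank correlation is the usual substitute for Pearson's coefficient when the observations are ordinal, have passed through an unknown monotone device, or contain outliers. To attach a standard error to a rank coefficient one needs its variance under dependence, and the bivariate normal population is the basic test case. For Kendall's tau (KT) this variance is a quadratic in two arcsines \cite{esscher}. For Spearman's rho (SR) the mean is equally simple \cite{moran}, but the variance is much harder.

Early work gave truncated power series in the population correlation $\rho$ \cite{kendall,fhp}. David and Mallows \cite{dm} reduced the variance to quadrivariate orthant probabilities and wrote these as single integrals. Xu, Hou, Hung and Zou \cite[Theorem 1]{xu} collected the integrals into two functions $\Omega_1,\Omega_2$, which they tabulated by quadrature. They found a third function $\Omega_3$ in the covariance of SR and KT. The limit $n\to\infty$ was also studied by Croux and Dehon \cite{cd}, and by Molzon and Pinelis \cite{mp}, who proved monotonicity of the asymptotic relative efficiencies.

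These works leave several questions open. It is asserted in \cite[Remarks 1, 4 and 7]{xu} that no elementary formulae exist, but no proof is given. The exact formula is a difference of terms that cancel as $|\rho|\to1$, so it does not reveal the size of the variance, its monotonicity, or the range in which the large-sample approximation is valid. Under contamination, \cite{xu} obtains only limiting expectations. Asymptotic variances for a particular contamination scheme were later given in \cite{ma}.

We strengthen Theorem 1 of \cite{xu} in four ways. Firstly, we replace its integrals by explicit dilogarithms. Secondly, we prove that $\Omega_1,\Omega_2,\Omega_3$ satisfy no polynomial relation with elementary coefficients, which contains the three assertions just mentioned. Thirdly, we split the variance into four positive terms of known size. This yields monotonicity in $|\rho|$ and in $n$, bounds with best possible constants, and the exact range of the large-sample formula. Finally, we obtain the exact variance in the contaminated normal model.

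Section~\ref{s:def} fixes notation and gives a distribution-free decomposition. Section~\ref{s:aux} prepares the normal integrals. The main results are in Section~\ref{s:main}, followed by numerical checks in Section~\ref{s:num} and conclusions in Section~\ref{s:end}. The longer proofs are in the appendices.

\section{Definitions and General Properties}\label{s:def}
\subsection{Definitions}
Let $(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, be i.i.d.\ pairs with continuous marginals. Put
\[
s_{ij}\define\sgn(X_i-X_j),\quad t_{ij}\define\sgn(Y_i-Y_j),\quad
A_i\define\sum_js_{ij},\quad B_i\define\sum_jt_{ij}.
\]
Write $n^{[j]}\define n(n-1)\cdots(n-j+1)$. The rank of $X_i$ is $(A_i+n+1)/2$, so SR is
\[
r_S=\frac{T}{N_n},\qquad T\define\sum_iA_iB_i,\qquad N_n\define\frac{n(n^2-1)}3 .
\]
KT is $r_K=\sum_{i,j}s_{ij}t_{ij}/n^{[2]}$. Mean, variance and covariance are denoted by $\mean$, $\var$ and $\cov$. We use the sign moments $\kappa_1\define\mean(s_{12}t_{12})$, $\kappa_2\define\mean(s_{12}t_{13})$ and
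\begin{equation}\label{e:M}
\begin{aligned}
M_a&\define\mean(s_{12}s_{13}t_{12}t_{13}),& M_g&\define\mean(s_{12}s_{13}t_{12}t_{14}),\\
M_p&\define\mean(s_{12}s_{13}t_{21}t_{24}),& M_h&\define\mean(s_{12}s_{13}t_{12}t_{43}),\\
M_o&\define\mean(s_{21}s_{43}t_{23}t_{41}),& M_c&\define\mean(s_{21}s_{23}t_{43}t_{45}),\\
M_e&\define\mean(t_{21}s_{23}s_{43}t_{45}),& M_f&\define\mean(s_{21}t_{23}s_{43}t_{45}).
\end{aligned}
\end{equation}
A star indicates that $X$ and $Y$ are interchanged.

\subsection{A Distribution-Free Decomposition}
A general variance formula for SR goes back to Hoeffding \cite{hoeffding}. We need the following arrangement of it.

\begin{Lem}\label{l:dec}
We have $\mean(T)=n^{[2]}\kappa_1+n^{[3]}\kappa_2$ and $\var(T)=\sum_{j=2}^5n^{[j]}V_j$, where
\begin{equation}\label{e:V}
\begin{aligned}
V_2&=2-2\kappa_1^2,\\
V_3&=\tfrac83+6M_a-4\kappa_1^2-12\kappa_1\kappa_2-6\kappa_2^2,\\
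V_4&=-1+12M_g+8M_p+4(M_h+M_h^*)+M_o-12\kappa_1\kappa_2-18\kappa_2^2,\\
V_5&=-\tfrac13+4M_c+2(M_e+M_e^*)+2M_f-9\kappa_2^2.
\end{aligned}
\end{equation}
\end{Lem}
\begin{IEEEproof}Given in Appendix~\ref{a:dec}.\end{IEEEproof}

\section{Auxiliary Results for Normal Variables}\label{s:aux}
\subsection{Sign Moments and Dilogarithms}
For a centred normal vector $(Z_1,\dots,Z_4)$ with nonsingular correlation matrix $R=(r_{ij})$, let $W(R)\define\mean\prod_i\sgn Z_i$. Sheppard's formula states that $\mean(\sgn Z_i\sgn Z_j)=\frac2\pi\sin^{-1}r_{ij}$. The Schl\"afli--Plackett formula \cite{plackett} states that
\begin{equation}\label{e:pl}
\frac{\pi^2}4\,dW=\sum_{i<j}\tan^{-1}\!\left(\frac{C_{ij}}{\sqrt{(1-r_{ij}^2)\det R}}\right)d\sin^{-1}r_{ij},
\end{equation}
where, with $k,l$ the other two indices,
\[
C_{ij}\define r_{kl}(1-r_{ij}^2)-r_{ik}r_{il}-r_{jk}r_{jl}+r_{ij}(r_{ik}r_{jl}+r_{il}r_{jk}).
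\]
The angle in (\ref{e:pl}) is the arcsine of the partial correlation of $Z_k,Z_l$ given $Z_i,Z_j$.

Let $\Li_2(z)=\sum_{m\ge1}z^m/m^2$. For $k>0$ and $0\le\theta\le\pi/2$ define
\begin{equation}\label{e:Lam}
\Lambda(k,\theta)\define\tfrac12\left[\theta^2+\Li_2(q)-\operatorname{Re}\Li_2(qe^{2i\theta})\right],\qquad q=\frac{k-1}{k+1}.
\end{equation}
For $a,c\in(0,1)$ and $0\le b<\sqrt{(1-a^2)(1-c^2)}$ define
\begin{equation}\label{e:Psi}
\Psi(a,b,c)\define\Lambda(k,\sin^{-1}b)+\Lambda(k,\tfrac\pi2)-\Lambda(k,\cos^{-1}a)-\Lambda(k,\cos^{-1}c),
\end{equation}
where $k=ac/\sqrt\Delta$ and $\Delta=(1-a^2)(1-c^2)-b^2$. Extend $\Psi$ to be odd in $a$, odd in $c$ and even in $b$. Finally, put
\[
\varphi(k,\theta)\define\tan^{-1}(k\tan\theta),\quad L(k,\theta)\define\cos^2\theta+k^2\sin^2\theta,\quad
\omega(k)\define\frac{dk}{2(k^2-1)}.
\]

Part 2) of the next lemma is a form of Coxeter's orthoscheme formula \cite{coxeter}. Part 3) is a variant of the dissection used by Abrahamson \cite{abr}. We include short proofs.

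\begin{Lem}\label{l:W}
\begin{enumerate}
\item $d\Lambda(k,\theta)=\varphi(k,\theta)\,d\theta+\log L(k,\theta)\,\omega(k)$, the singularity at $k=1$ being removable. Also $\omega(1/k)=\omega(k)$ and $\omega(\frac12(k+1/k))=2\omega(k)$.
\item If $r_{13}=r_{14}=r_{24}=0$, then $W(R)=\frac4{\pi^2}\Psi(r_{12},r_{23},r_{34})$.
\item Every $W(R)$ is a signed sum of at most eight such terms and seven Sheppard terms.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
1) Taking arguments in $\cos t+ik\sin t=\frac{k+1}2e^{it}(1-qe^{-2it})$ gives $\varphi(k,t)=t+\sum_mq^m\sin(2mt)/m$. Hence $\Lambda(k,\theta)=\int_0^\theta\varphi(k,t)\,dt$, and we differentiate under the integral. The identities for $\omega$ follow by substitution.

2) By changing signs we may assume that $(a,b,c)=(r_{12},r_{23},r_{34})$ is as in (\ref{e:Psi}); both sides vanish if $ac=0$. By (\ref{e:pl}),
\[
\tfrac{\pi^2}4dW=\varphi(k,\cos^{-1}a)\,d\sin^{-1}a+\varphi(k,\sin^{-1}b)\,d\sin^{-1}b+\varphi(k,\cos^{-1}c)\,d\sin^{-1}c.
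\]
At the four angles in (\ref{e:Psi}), $\Delta L$ takes the values
\[
(1-a^2-b^2)(1-b^2-c^2),\quad a^2c^2,\quad a^2(1-a^2-b^2),\quad c^2(1-b^2-c^2).
\]
So the logarithms in $d\Psi$ cancel, and $d\Psi=\frac{\pi^2}4dW$. Both functions tend to $0$ as $a\to0$.

3) Choose one variable as a pivot and two others, $Z$ and $Z'$. If both are correlated with the pivot, rescale them so that both covariances equal $1$. This affects only the sign of $W$. Then $Z-Z'$ is uncorrelated with the pivot, and almost surely
\[
\sgn Z\sgn Z'=1-\sgn Z\sgn(Z-Z')+\sgn Z'\sgn(Z-Z').
\]
This produces one Sheppard term and two new $W$-terms, in each of which the second member of the pair is uncorrelated with the pivot. If a covariance is already zero, reordering the pair achieves the same. Apply this step successively with (pivot; pair) equal to $(Z_1;Z_3,Z_4)$, $(Z_1;Z_2,Z_3)$ and $(Z_2;Z_3,Z_4)$. It makes $r_{14}$, $r_{13}$ and $r_{24}$ zero in turn, and preserves both nonsingularity and the earlier zeros.
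\end{IEEEproof}

\subsection{Earlier Formulae}
From now on
\[
x\define\rho^2,\qquad S_1\define\sin^{-1}\rho,\qquad S_2\define\sin^{-1}(\rho/2).
\]
For a bivariate normal population with correlation $\rho$, Theorems 1 and 2 of \cite{xu} give functions $\Omega_1,\Omega_2,\Omega_3$ of $\rho$ alone such that
\begin{align}
\var(r_S)&=\frac6{n(n+1)}+\frac{9(n-2)(n-3)[(n-4)\Omega_1+\Omega_2]}{n(n-1)(n+1)^2}\notag\\
&\quad-\frac{36[3(n-2)(3n^2-15n+22)S_2^2+12(n-2)^2S_1S_2-2(n-3)S_1^2]}{\pi^2n(n-1)(n+1)^2},\label{e:old}\\
\cov(r_S,r_K)&=\frac4{N_n}\bigg[\frac{7n-5}{18}+(n-2)(n-3)\Omega_3\notag\\
&\qquad\qquad+\frac{(n-4)S_1^2-5(n-2)S_2^2-6(n-2)^2S_1S_2}{\pi^2}\bigg].\label{e:oldcov}
\end{align}
The large-sample formula of \cite[Theorem 1]{xu} is
\begin{equation}\label{e:asy}
\var(r_S)\simeq\sigma^2(\rho)/n,\qquad \sigma^2(\rho)\define9\Omega_1-324S_2^2/\pi^2 .
\end{equation}

\section{Main Results in the Normal and Contaminated Models}\label{s:main}
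In the first three subsections the population is bivariate normal. The variance is even in $\rho$ and vanishes at $\rho=\pm1$, so we state formulae for $0\le\rho<1$.

\subsection{Closed Form of the Variance}
\begin{Thm}\label{t:closed}
Put
\[
k_1\define\sqrt{\frac{1-x}{3-x}},\qquad k_2\define\sqrt{\frac{1-x}{9-x}},\qquad k_3\define\frac12\left(k_2+\frac1{k_2}\right).
\]
For every $n\ge2$,
\begin{equation}\label{e:closed}
\var(r_S)=\frac{36}{\pi^2n^2(n^2-1)^2}\sum_{j=2}^5n^{[j]}z_j(\rho),
\end{equation}
where
\begin{align*}
z_2&=\tfrac{\pi^2}2-2S_1^2,\\
z_3&=\tfrac{5\pi^2}6+2S_1^2-12S_1S_2-12S_2^2,\\
z_4&=-\tfrac{\pi^2}2-12S_1S_2-18S_2^2+4\Psi\big(\tfrac1{\sqrt2},\tfrac\rho2,\tfrac1{\sqrt2}\big)\\
&\quad+8\Lambda(k_1,S_1)-8\Lambda(k_1,S_2)+8\Lambda(1/k_1,S_2)+12\Lambda(k_3,S_2)\\
&\quad+4\Lambda(k_2,S_1)-8\Lambda(k_2,S_2)+20\Lambda(k_2,\tfrac\pi2)-40\Lambda(k_2,\tfrac\pi3),\\
z_5&=-\tfrac{\pi^2}{12}-9S_2^2+4\Psi\big(\tfrac12,\tfrac\rho2,\tfrac12\big)+4\Psi\big(\tfrac\rho2,\tfrac12,\tfrac\rho2\big)+2\Psi\big(\tfrac\rho2,\tfrac\rho2,\tfrac\rho2\big).
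\end{align*}
The functions in (\ref{e:old}) and (\ref{e:oldcov}) are
\begin{align*}
\Omega_1&=\tfrac4{\pi^2}(z_5+9S_2^2),\qquad \Omega_2=\tfrac4{\pi^2}(z_4+12S_1S_2+18S_2^2)-\tfrac23,\\
\Omega_3&=\tfrac2{\pi^2}\big[2\Lambda(k_1,S_1)-2\Lambda(k_1,S_2)+2\Lambda(1/k_1,S_2)+\Lambda(k_3,S_2)\\
&\qquad\quad+\Lambda(k_2,S_1)-2\Lambda(k_2,S_2)+\Lambda(k_2,\tfrac\pi2)-2\Lambda(k_2,\tfrac\pi3)\big].
\end{align*}
\end{Thm}
\begin{IEEEproof}Given in Appendix~\ref{a:closed}.\end{IEEEproof}

\begin{Rmk}
That some dilogarithmic expression exists follows from general results on orthant probabilities and spherical tetrahedra \cite{coxeter,abr,cheng,murakami}. Theorem~\ref{t:closed} supplies an explicit one, with all arguments of $\Li_2$ inside the unit disc, so that no choice of branch arises. The general results do not tell whether the dilogarithms cancel. They do cancel in $M_a$, which is why the variance of KT is elementary.
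\end{Rmk}

\subsection{Nonexistence of Elementary Formulae}
Fix a small complex disc centred at any point of $(0,1)$. An \emph{elementary field} is a field of meromorphic functions on the disc, obtained from the rational functions of $\rho$ with complex coefficients by finitely many adjunctions of algebraic elements, exponentials and logarithms. Its members are called elementary functions. They include trigonometric functions, their inverses, and compositions of these.

\begin{Thm}\label{t:trans}
The seven functions $M_c,M_e,M_f,M_o,M_h,M_g,M_p$ of $\rho$ are algebraically independent over every elementary field. The same is true of $\Omega_1,\Omega_2,\Omega_3$.
\end{Thm}
\begin{IEEEproof}Given in Appendix~\ref{a:trans}.\end{IEEEproof}

\begin{Cly}
On any interval of values of $\rho$, each of $\var(r_S)$ and $\cov(r_S,r_K)$ is elementary if and only if $n\le3$. Neither $\sigma^2(\rho)$ nor the asymptotic relative efficiency $\mathrm{ARE}_S=36(1-x)^2/[\pi^2(4-x)\sigma^2]$ is elementary.
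\end{Cly}
\begin{IEEEproof}
In (\ref{e:old}) and (\ref{e:oldcov}) all coefficients of the $\Omega_i$ vanish for $n=2,3$. The coefficients of $\Omega_2$ and $\Omega_3$ are nonzero for $n\ge4$. The last statement follows from (\ref{e:asy}).
\end{IEEEproof}

\subsection{Monotonicity and Sharp Bounds}
With the constants of Table~\ref{tab:const}, define
\[
p_j(n)\define\frac{d_j\,n^{[j]}}{n^2(n-1)(n+1)^2},\qquad j=2,\dots,5 .
\]
These weights are nonnegative and sum to $1$.

\begin{table}[h]
\centering
\caption{Constants in Theorem~\ref{t:shape}}\label{tab:const}
\renewcommand{\arraystretch}{1.7}
$\begin{array}{c|c|l|l}
j&d_j&\alpha_j&\beta_j\\\hline
2&18&\frac12-\frac4{\pi^2}\approx0.0947&\frac4\pi-1\approx0.2732\\
3&30&1-\frac{42}{5\pi^2}\approx0.1489&\frac{12+10\sqrt3\,\pi}{5\pi^2}-1\approx0.3458\\
4&11&\frac32-\frac{258-72\sqrt3}{11\pi^2}\approx0.2722&\frac{6(29\sqrt2+8-12\sqrt3)}{11\pi^2}-1\approx0.5600\\
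5&1&2-\frac{57-24\sqrt3}{\pi^2}\approx0.4365&\frac{9(11\sqrt5-15)}{5\pi^2}-1\approx0.7502
\end{array}$
\end{table}

\begin{Thm}\label{t:shape}
There are power series $K_2,\dots,K_5$ with nonnegative coefficients, satisfying $K_j(0)=1$, $K_j'(0)=\alpha_j$ and $K_j(1)=1+\beta_j$, such that for all $n\ge2$ and $|\rho|\le1$
\begin{equation}\label{e:pos}
(n-1)\var(r_S)=\sum_{j=2}^5p_j(n)(1-x)^{(j-1)/2}K_j(x).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item For each $n$, $\var(r_S)$ is strictly decreasing in $|\rho|$.
\item For all $n$ and $\rho$,
\begin{equation}\label{e:bounds}
\sum_jp_j(n)(1-x)^{\frac{j-1}2}(1+\alpha_jx)\le(n-1)\var(r_S)\le\sum_jp_j(n)(1-x)^{\frac{j-1}2}(1+\beta_jx).
\end{equation}
No $\alpha_j$ can be increased and no $\beta_j$ decreased. For $|\rho|<1$ the ratio of the bounds is less than $1.23$.
\item For $0<|\rho|<1$, $(n-1)\var(r_S)$ decreases strictly to $\sigma^2(\rho)$ as $n$ increases.
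\item For any sequence $\rho_n\in(-1,1)$, $n\var(r_S)/\sigma^2(\rho_n)\to1$ if and only if $n\sqrt{1-\rho_n^2}\to\infty$.
\end{enumerate}
\end{Thm}
\begin{IEEEproof}Given in Appendix~\ref{a:shape}.\end{IEEEproof}

\begin{Rmk}
The term $j=5$ describes the limit $n\to\infty$. Monotonicity of $K_5$ also follows from \cite{mp}, and its value at $1$ is equivalent to the value of $\mathrm{ARE}_S(\pm1)$ quoted in \cite{xu}. The finite-sample statements need all four terms, and these have the same order when $1-|\rho|$ is of order $n^{-2}$.
\end{Rmk}

\subsection{Variance in the Contaminated Normal Model}
Now let the population be
\begin{equation}\label{e:mix}
\bar\epsilon\,\mathcal N(\mu,\Sigma_0)+\epsilon\,\mathcal N(\mu,\Sigma_1),\qquad\bar\epsilon\define1-\epsilon,\quad0\le\epsilon\le1 .
\end{equation}
Here $\Sigma_0$ has standard deviations $\sigma_X,\sigma_Y$ and correlation $\rho$, while $\Sigma_1$ has standard deviations $\lambda_X\sigma_X,\lambda_Y\sigma_Y$ and correlation $\rho'$. Both matrices are nonsingular.

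For $\ell\in\{0,1\}^5$ put $\pi_\ell\define\prod_i\epsilon^{\ell_i}\bar\epsilon^{\,1-\ell_i}$. When observation $i$ comes from component $\ell_i$, the differences have covariances
\begin{equation}\label{e:covmix}
\cov(U_i-U_j,U'_k-U'_l)=\Sigma_{\ell_i}^{UU'}(\delta_{ik}-\delta_{il})-\Sigma_{\ell_j}^{UU'}(\delta_{jk}-\delta_{jl}),\qquad U,U'\in\{X,Y\}.
\end{equation}
Let $R_\xi(\ell)$ be the resulting correlation matrix of the four differences in $M_\xi$, in the order of (\ref{e:M}). Let $\varrho_i(\ell)$ be the correlation of the two differences in $\kappa_i$.

\begin{Thm}\label{t:mix}
\begin{enumerate}
\item Under (\ref{e:mix}), $\var(r_S)=N_n^{-2}\sum_jn^{[j]}V_j$ for every $n\ge2$, where $V_j$ is given by (\ref{e:V}) with
\[
\kappa_i=\frac2\pi\sum_\ell\pi_\ell\sin^{-1}\varrho_i(\ell),\qquad M_\xi=\sum_\ell\pi_\ell W(R_\xi(\ell)),
\]
and likewise for the starred moments. Each $W$ has a dilogarithmic form by Lemma~\ref{l:W}. In the leading coefficient $V_5$, each $W$ is the single term $\frac4{\pi^2}\Psi(r_{12},r_{23},r_{34})$.
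\item Let $\rho'=0$ and $\lambda_X,\lambda_Y\to\infty$. Let $m$ be binomial with parameters $n,\bar\epsilon$, and put $\nu=n-m$. Then
\begin{equation}\label{e:lim}
\begin{split}
N_n^2\var(r_S)\to{}&\frac4{\pi^2}\bigg[\sum_{j=2}^5\bar\epsilon^{\,j}n^{[j]}z_j(\rho)+\var\big(m^{[2]}S_1+m^{[3]}S_2\big)\bigg]\\
&+\mean\Big[m^2n^2+(\nu-1)\big(mn+\tfrac13\nu(\nu+1)\big)^2\Big],
\end{split}
\end{equation}
where the $z_j$ are extended evenly. If subsequently $n\to\infty$, then
\begin{equation}\label{e:lim2}
n\var(r_S)\to\bar\epsilon^{\,5}\sigma^2(\rho)+\frac{324}{\pi^2}\epsilon\bar\epsilon^{\,5}S_2^2+\epsilon(3\bar\epsilon+\epsilon^2)^2 .
\end{equation}
\end{enumerate}
\end{Thm}
\begin{IEEEproof}Given in Appendix~\ref{a:mix}.\end{IEEEproof}

\begin{Rmk}
The case $\epsilon=0$ of part 1) is (\ref{e:old}). At $\rho=0$ the limit (\ref{e:lim2}) equals $1+4\epsilon+O(\epsilon^2)$. Thus outliers that strike both channels together inflate the variance even when both components are uncorrelated.
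\end{Rmk}

\section{Numerical Checks}\label{s:num}
Expanding the derivative of $z_5$ in (\ref{e:dz}) below gives
\[
\sigma^2(\rho)=1-1.563465\rho^2+0.30474\rho^4+O(\rho^6).
\]
These terms yield $\Omega_1(0.1)\approx0.1185038$, against the tabulated $0.1185038469$ in \cite[Table I]{xu}. At the other end, Theorem~\ref{t:shape} gives
\[
\mathrm{ARE}_S(\pm1)=\frac{12}{\pi^2(1+\beta_5)}=\frac{15+11\sqrt5}{57},
\]
in agreement with \cite[eq.\ (64)]{xu}.

The error of (\ref{e:asy}) can be large. For $n=20$ and $\rho=0.99$, use $K_j\ge1+\alpha_jx$ for $j\le4$ and $K_5\le1+\beta_5x$ in (\ref{e:pos}). This shows that the true variance exceeds five times $\sigma^2(\rho)/n$.

\section{Concluding Remarks}\label{s:end}
In normal samples the variance of SR is a finite combination of dilogarithms, and for $n\ge4$ it cannot be reduced to elementary functions. The difference in tractability between SR and KT is therefore intrinsic. For applications, the results suggest the following.
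\begin{enumerate}
\item Exact values can be computed from (\ref{e:closed}) without quadrature or tables.
\item A conservative elementary value is given by the upper bound in (\ref{e:bounds}). It overstates the standard deviation by less than $11\%$.
\item Formula (\ref{e:asy}) should be used only when $n\sqrt{1-\rho^2}$ is large.
\end{enumerate}
Theorem~\ref{t:trans} concerns functions of $\rho$ and says nothing about individual values. Theorem~\ref{t:shape} is proved for the uncontaminated model only.

\appendices
\section{Proof of Lemma~\ref{l:dec}}\label{a:dec}
The mean follows from $T=\sum_{i,j,k}s_{ij}t_{ik}$. For the second moment we use $T^2=\langle AA^{\mathsf T},BB^{\mathsf T}\rangle$, with the entrywise inner product.

For a triple $\tau=\{i,j,k\}$ put $u_i=s_{ij}s_{ik}-\frac13$, and define $u_j,u_k$ similarly. Exactly one of three observations lies in the middle. Hence $u_i+u_j+u_k=0$ and $\mean u_i=0$. Let $U_\tau$ be the symmetric matrix supported on $\tau\times\tau$ whose $(i,i)$ and $(j,k)$ entries are $2u_i$, and similarly for $u_j,u_k$.

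Identify an edge $ij$ with the difference of unit vectors $\mathbf a=\mathbf e_i-\mathbf e_j$, and write $s_{\mathbf a}=s_{ij}$. For an unordered pair $\gamma=\{\mathbf a,\mathbf b\}$ of disjoint edges put $U_\gamma=s_{\mathbf a}s_{\mathbf b}(\mathbf a\mathbf b^{\mathsf T}+\mathbf b\mathbf a^{\mathsf T})$. This matrix has mean zero and does not depend on the orientations. Expanding products gives
\[
A_i^2=\frac{n^2-1}3+\sum_\tau(U_\tau)_{ii},\qquad
A_iA_l=-\frac{n+1}3+\sum_\tau(U_\tau)_{il}+\sum_\gamma(U_\gamma)_{il}\quad(i\ne l).
\]
Thus $AA^{\mathsf T}=U_0+\sum U_\tau+\sum U_\gamma$, with $U_0$ deterministic and
\begin{equation}\label{e:U0}
9\langle U_0,U_0\rangle=n^2(n-1)(n+1)^2=18n^{[2]}+30n^{[3]}+11n^{[4]}+n^{[5]}.
\end{equation}
Expand $BB^{\mathsf T}$ in the same way, marking its terms with tildes. Cross terms with $U_0$ have mean zero. Three kinds of terms remain.

\emph{Two triples.} There are $n^{[3]}/6$ pairs of equal triples, each contributing $36(M_a-\frac19)$.

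There are $n^{[4]}/2$ ordered pairs like $\{1,2,3\},\{1,2,4\}$. Since $u_3=-u_1-u_2$ and $\tilde u_4=-\tilde u_1-\tilde u_2$, each contributes
\[
4\mean(u_1\tilde u_1+u_2\tilde u_2+2u_3\tilde u_4)=24(M_g-\tfrac19)+16(M_p-\tfrac19).
\]

There are $n^{[5]}/4$ ordered pairs like $\{1,2,3\},\{3,4,5\}$. Each contributes $4\mean[(u_1+u_2)(\tilde u_4+\tilde u_5)]=16(M_c-\frac19)$.

\emph{A triple and two edges.} We have $\langle U_\tau,\tilde U_\gamma\rangle=2t_{\mathbf a}t_{\mathbf b}\,\mathbf a^{\mathsf T}U_\tau\mathbf b$, which vanishes unless both edges meet $\tau$. Take $\tau=\{1,2,3\}$. The $n^{[4]}/2$ configurations like $\gamma=\{12,34\}$ each give $4\mean[(u_2-u_1)t_{12}t_{34}]=8M_h$. The $n^{[5]}/2$ configurations like $\gamma=\{14,25\}$ each give $4\mean(u_3t_{14}t_{25})=4M_e$. Interchanging $X$ and $Y$ gives the starred terms.

\emph{Two pairs of edges.} These contribute
\[
\sum(\mathbf a\cdot\mathbf c)(\mathbf b\cdot\mathbf d)\,\mean(s_{\mathbf a}s_{\mathbf b}t_{\mathbf c}t_{\mathbf d}),
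\]
summed over ordered pairs $(\mathbf a,\mathbf b)$ and $(\mathbf c,\mathbf d)$ of disjoint unoriented edges. In a nonzero term $\mathbf a$ meets $\mathbf c$ and $\mathbf b$ meets $\mathbf d$. If there is no other intersection, the expectation factorizes. Such terms total $n^{[4]}\kappa_1^2+2n^{[5]}\kappa_1\kappa_2+n^{[6]}\kappa_2^2$. Otherwise the four edges form an alternating path or cycle, and the total is $2n^{[5]}M_f+n^{[4]}M_o$.

Add all contributions and subtract $(\mean T)^2$, using
\begin{align*}
(n^{[2]})^2&=n^{[4]}+4n^{[3]}+2n^{[2]},\qquad n^{[2]}n^{[3]}=n^{[5]}+6n^{[4]}+6n^{[3]},\\
(n^{[3]})^2&=n^{[6]}+9n^{[5]}+18n^{[4]}+6n^{[3]}.
\end{align*}
The result is (\ref{e:V}).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:closed}}\label{a:closed}
In the normal model $\kappa_i=2S_i/\pi$ and the stars may be dropped. Put $w_\xi\define\pi^2M_\xi/4$ and $z_j\define\pi^2V_j/4$. The matrices for $c,e,f$ are tridiagonal, so Lemma~\ref{l:W} gives
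\begin{equation}\label{e:cef}
w_c=\Psi(\tfrac12,\tfrac\rho2,\tfrac12),\qquad w_e=\Psi(\tfrac\rho2,\tfrac12,\tfrac\rho2),\qquad w_f=\Psi(\tfrac\rho2,\tfrac\rho2,\tfrac\rho2).
\end{equation}
Table~\ref{tab:R} lists the quantities entering (\ref{e:pl}) for the other five moments. A dot marks an entry that is not needed.

\begin{table}[h]
\centering
\caption{Quantities entering (\ref{e:pl})}\label{tab:R}
\renewcommand{\arraystretch}{1.6}
$\begin{array}{c|c|c|c|c}
\xi&(r_{12},r_{34})&(r_{13},r_{14},r_{23},r_{24})/\rho&\det R&(C_{13},C_{14},C_{23},C_{24})/\rho\\\hline
a&(\frac12,\frac12)&(1,\frac12,\frac12,1)&\frac9{16}(1-x)^2&\frac38(1-x)(2,-1,-1,2)\\
g&(\frac12,\frac12)&(1,\frac12,\frac12,\frac12)&\frac1{16}(1-x)(9-x)&\frac18(2-2x,\,x-1,\,x-1,\,5-x)\\
p&(\frac12,\frac12)&(-1,-\frac12,-\frac12,0)&\frac1{16}(1-x)(9-x)&\frac18(2-2x,\,x-1,\,x-1,\,\cdot\,)\\
h&(\frac12,0)&(1,0,\frac12,\frac12)&\frac14(1-x)(3-x)&\frac14(2-2x,\,\cdot\,,\,x-1,\,3-x)\\
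o&(0,0)&(\frac12,\frac12,\frac12,\frac12)&1-x&\frac12(1,1,1,1)
\end{array}$
\end{table}

The first row gives $dw_a=2S_1dS_1-2S_2dS_2$. For the other seven moments, (\ref{e:pl}) gives
\begin{equation}\label{e:dw}
dw_\xi=G_\xi\,dS_1+H_\xi\,dS_2,
\end{equation}
with the angles in Table~\ref{tab:GH}. Integrands of this kind appear in \cite{dm}. The last column, needed later, is obtained by differentiating with respect to $\rho$.

\begin{table}[h]
\centering
\caption{Angles in (\ref{e:dw})}\label{tab:GH}
\renewcommand{\arraystretch}{2.4}
$\begin{array}{c|c|c|c}
\xi&G_\xi&H_\xi&\sqrt{4-x}\;H_\xi'\\\hline
c&0&\sin^{-1}\frac\rho{6-2x}&\dfrac{3+x}{(3-x)\sqrt{9-4x}}\\
e&0&2\sin^{-1}\!\Big(\rho\sqrt{\frac{4-x}{12-4x}}\Big)&\dfrac{2(12-6x+x^2)}{(3-x)\sqrt{(2-x)(6-x)}}\\
f&0&2\sin^{-1}\!\Big(\rho\sqrt{\frac{4-x}{16-8x}}\Big)+\sin^{-1}\frac{\rho^3}{8-4x}&\dfrac{16-2x+x^2}{(2-x)\sqrt{16-12x+x^2}}\\
o&0&4\varphi\big((1-x)^{-1/2},S_2\big)&\dfrac{4(2+x)}{(2-x)\sqrt{1-x}}\\
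h&\varphi(k_1,S_1)=\sin^{-1}\frac\rho{\sqrt3}&\varphi(1/k_1,S_2)-\varphi(k_1,S_2)&\dfrac4{(2-x)\sqrt{(1-x)(3-x)}}\\
g&\varphi(k_2,S_1)=\sin^{-1}\frac\rho3&\varphi(k_3,S_2)-2\varphi(k_2,S_2)&\dfrac{9+8x-x^2}{(3-x)\sqrt{(1-x)(9-x)}}\\
p&-\varphi(k_2,S_1)&2\varphi(k_2,S_2)&\dfrac{2(3-6x+x^2)}{(3-x)\sqrt{(1-x)(9-x)}}
\end{array}$
\end{table}

At $\rho=0$, independence gives $w_a=w_g=w_p=\pi^2/36$ and $w_h=w_o=0$. We claim that
\begin{equation}\label{e:rest}
\begin{aligned}
w_a&=\tfrac{\pi^2}{36}+S_1^2-S_2^2,\qquad w_o=4\Psi(\tfrac1{\sqrt2},\tfrac\rho2,\tfrac1{\sqrt2})-\tfrac{\pi^2}4,\\
w_h&=\Lambda(k_1,S_1)-\Lambda(k_1,S_2)+\Lambda(1/k_1,S_2),\\
w_g&=\Lambda(k_2,S_1)-2\Lambda(k_2,S_2)+\Lambda(k_3,S_2)+\Lambda(k_2,\tfrac\pi2)-2\Lambda(k_2,\tfrac\pi3),\\
w_p&=-\Lambda(k_2,S_1)+2\Lambda(k_2,S_2)+\Lambda(k_2,\tfrac\pi2)-2\Lambda(k_2,\tfrac\pi3).
\end{aligned}
\end{equation}
The values at $\rho=0$ are correct. Indeed $\Psi(a,0,c)=\sin^{-1}a\,\sin^{-1}c$ by Lemma~\ref{l:W} and Sheppard's formula. In particular $\Lambda(\frac13,\frac\pi2)-2\Lambda(\frac13,\frac\pi3)=\Psi(\frac12,0,\frac12)=\pi^2/36$.

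The differentials of the first line are the required ones, by the formula for $d\Psi$ in the proof of Lemma~\ref{l:W}. For the other lines, part 1) of that lemma produces (\ref{e:dw}) plus logarithmic terms, which we must show to cancel. For $w_h$ this follows from
\[
L(k_1,S_1)=\frac{3(1-x)}{3-x},\qquad L(k_1,S_2)=\frac{3(2-x)}{2(3-x)},\qquad L(1/k_1,S_2)=\frac{2-x}{2(1-x)}.
\]
For $w_g$ and $w_p$ put $y=(3-x)/(9-x)$. Cancellation follows from $\omega(k_3)=2\omega(k_2)$ and
\[
L(k_2,S_1)=9k_2^2,\quad L(k_2,S_2)=3y,\quad L(k_3,S_2)=\frac{y^2}{k_2^2},\quad L(k_2,\tfrac\pi2)=k_2^2,\quad L(k_2,\tfrac\pi3)=y .
\]
This proves (\ref{e:rest}). Inserting (\ref{e:cef}) and (\ref{e:rest}) in Lemma~\ref{l:dec} gives (\ref{e:closed}).

Comparing coefficients of powers of $n$ with (\ref{e:old}), after clearing denominators, identifies $\Omega_1$ and $\Omega_2$. By \cite[eqs.\ (33), (35)]{xu}, $\Omega_3(0)=1/18$ and
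\[
\tfrac{\pi^2}2d\Omega_3=(G_g+2G_h)\,dS_1+(H_g+2H_h)\,dS_2,
\]
the angles being written there as arcsines. Altogether,
\begin{equation}\label{e:Om}
\begin{gathered}
\Omega_1=4M_c+4M_e+2M_f-\tfrac13,\qquad\Omega_2=12M_g+8M_p+8M_h+M_o-\tfrac53,\\
\Omega_3=\tfrac12M_g+M_h .
\end{gathered}
\end{equation}
These are the stated expressions.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:trans}}\label{a:trans}
All fields below consist of meromorphic functions on a disc, which may be shrunk as needed. They contain the complex constants and are closed under differentiation. We use two classical theorems about such a field $\mathcal F$.
\begin{itemize}
\item \emph{Ostrowski} \cite{ostrowski}: if $y_1',\dots,y_r'\in\mathcal F$ and $y_1,\dots,y_r$ are algebraically dependent over $\mathcal F$, then a nontrivial linear combination of the $y_j$ with constant coefficients lies in $\mathcal F$.
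\item \emph{Liouville} \cite{rosenlicht}: if $y'\in\mathcal F$ and $y$ lies in an elementary extension of $\mathcal F$, then $y'=v'+\sum_lc_lu_l'/u_l$ for some $v,u_l\in\mathcal F$ and constants $c_l$.
\end{itemize}
The symmetry argument below is the familiar test for cancellation of dilogarithms, a functional analogue of the Dehn invariant. Liouville's theory has been applied to a different sampling problem in \cite{osan}.

Let $\mathcal K$ be the field generated by the rational functions of $\rho$ and the square roots of
\[
1-x,\quad3-x,\quad4-x,\quad9-x,\quad9-4x,\quad(2-x)(6-x),\quad16-12x+x^2 .
\]
Let $\mathcal L$ be the complex linear span of $1,S_1,S_2$ and all the $G_\xi,H_\xi$. By (\ref{e:pl}), the members of $\mathcal L$ are linear combinations of constants and arctangents of elements of $\mathcal K$. Each arctangent is a multiple of the logarithm of an element of $\mathcal K$. So the differential of a member of $\mathcal L$ has at most simple poles on the compact Riemann surface of $\mathcal K$. The differential of a nonconstant element of $\mathcal K$ has a pole of order at least two. Hence $\mathcal L\cap\mathcal K$ contains only constants.

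Choose a basis $1,\theta_1,\dots,\theta_r$ of $\mathcal L$ with $\theta_1=S_1$ and $\theta_2=S_2$. By Ostrowski's theorem the $\theta_j$ are algebraically independent over $\mathcal K$. The partial derivatives $\partial_j=\partial/\partial\theta_j$ are therefore defined on $\mathcal F=\mathcal K(\theta_1,\dots,\theta_r)$. They commute with $d/d\rho$, because every $\theta_j'$ lies in $\mathcal K$.

Suppose that the seven $w_\xi$ are algebraically dependent over an elementary field. Enlarge that field so that it is an elementary extension of $\mathcal F$. By (\ref{e:dw}) and Ostrowski's theorem, it contains $y=\sum b_\xi w_\xi$ for some constants $b_\xi$, not all zero. Put $\hat G=\sum b_\xi G_\xi$ and $\hat H=\sum b_\xi H_\xi$. Liouville's theorem gives
\[
\hat G\theta_1'+\hat H\theta_2'=v'+\sum_lc_lu_l'/u_l,\qquad v,u_l\in\mathcal F .
\]
Define $y_j=\partial_jv+\sum_lc_l\,\partial_ju_l/u_l$, so that $\partial_iy_j=\partial_jy_i$. Apply $\partial_j$ to the last display. Since $\partial_j\hat G$ and $\partial_j\hat H$ are constants, integration gives
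\[
y_j=(\partial_j\hat G)\theta_1+(\partial_j\hat H)\theta_2+\text{constant}.
\]
For $j\ge3$ it follows that $\partial_j\hat H=\partial_2y_j=\partial_jy_2=0$. Thus $\hat H$ is a linear combination of $1,S_1,S_2$, and for some constants $\gamma_1,\gamma_2$,
\begin{equation}\label{e:rel}
\sum_\xi b_\xi\sqrt{4-x}\,H_\xi'=\gamma_1\frac{\sqrt{(1-x)(4-x)}}{1-x}+\gamma_2 .
\end{equation}

Consider the six radicands in the last column of Table~\ref{tab:GH}, together with $(1-x)(4-x)$ and $1$. They are squarefree polynomials in $\rho$, no two of which are proportional. Their square roots belong to distinct characters of the Galois group of $\mathcal K$, and so are linearly independent over the rational functions. Hence (\ref{e:rel}) forces $b_c=b_e=b_f=b_o=b_h=0$ and
\[
b_g(9+8x-x^2)+2b_p(3-6x+x^2)=0 .
\]
Then $b_g=b_p=0$ as well, a contradiction.

By (\ref{e:Om}), $\Omega_1,\Omega_2,\Omega_3$ differ by constants from three linearly independent linear forms in the seven moments. They are therefore algebraically independent too.\hfill$\blacksquare$

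\section{Proof of Theorem~\ref{t:shape}}\label{a:shape}
Call a power series in $x$ \emph{positive} if it converges for $|x|<1$ and all its coefficients are nonnegative. Call it \emph{almost positive} if it is a positive series plus a real constant.

\begin{Lem}\label{l:pos}
Let $u(\rho)$ be odd, real on $(-1,1)$ and analytic in the unit disc, with $u(\rho)\to0$ as $\rho\uparrow1$.
\begin{enumerate}
\item If $u/\rho$ is almost positive, then $-u/[\rho(1-x)]$ is positive.
\item If $\sqrt{1-x}\,u'$ is almost positive, then $-u/[\rho\sqrt{1-x}]$ is positive.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
Write the quotient as $\sum a_mx^m$. In case 1) the hypothesis says that $a_m\le a_{m-1}$ for $m\ge1$. In case 2) it says that $(2m+1)a_m\le2m\,a_{m-1}$. Suppose that some coefficient is negative. Then, for some $\delta>0$ and all large $m$, we have $a_m\le-\delta$ in case 1), and $a_m\le-\delta/\sqrt m$ in case 2) by Wallis's product. In either case $u$ stays away from zero as $\rho\uparrow1$, a contradiction.
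\end{IEEEproof}

From (\ref{e:V}), (\ref{e:dw}) and Theorem~\ref{t:closed},
\begin{equation}\label{e:dz}
\begin{aligned}
dz_2&=-4S_1\,dS_1,& dz_3&=4(S_1-3S_2)\,dS_1-(12S_1+24S_2)\,dS_2,\\
dz_4&=G\,dS_1+H\,dS_2,& dz_5&=F\,dS_2,
\end{aligned}
\end{equation}
where
\begin{align*}
G&=4\sin^{-1}\tfrac\rho3+8\sin^{-1}\tfrac\rho{\sqrt3}-12S_2,\\
H&=12H_g+8H_p+8H_h+H_o-12S_1-36S_2,\\
F&=4H_c+4H_e+2H_f-18S_2 .
\end{align*}
By Table~\ref{tab:GH}, these three functions are odd and analytic in the unit disc. They vanish at $\rho=1$, as does $S_1-3S_2$. For $G$ this follows from $2\sin^{-1}(1/\sqrt3)=\cos^{-1}\frac13$. For $F$ it follows from $2\sin^{-1}\sqrt{3/8}=\cos^{-1}\frac14$. For $H$ it follows from $(H_g,H_p,H_h,H_o)\to(\frac\pi2,0,\frac\pi2,2\pi)$.

\emph{Signs of the coefficients.} The arcsine has nonnegative Taylor coefficients, and $8\cdot3^{-m/2}>12\cdot2^{-m}$ for $m\ge3$. So $G/\rho$ is almost positive.

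For $t=2,3$ the series
\[
\sqrt{\frac{1-x/4}{1-x/t}}=\exp\sum_{m\ge1}\frac{t^{-m}-4^{-m}}{2m}x^m
\]
is positive. By Table~\ref{tab:GH}, $F$ therefore dominates
\[
8\sin^{-1}(\rho/\sqrt3)+\rho^3/4-14\sin^{-1}(\rho/2)
\]
coefficient by coefficient. Here the coefficient of $\rho^3$ is $\frac4{9\sqrt3}+\frac14-\frac7{24}>0$. Also $8\cdot3^{-m/2}>14\cdot2^{-m}$ for $m\ge5$. So $F/\rho$ is almost positive.

Put $J=\sqrt{(1-x)/(4-x)}=\frac12\sqrt{1-3x/(4-x)}$. The binomial series shows that $-J$ is almost positive. Hence so is $\sqrt{1-x}\,(S_1-3S_2)'=1-3J$. So too is
\[
\sqrt{1-x}\,H'=\frac1{\sqrt{4-x}}\left[\frac{4(39+x^2)}{(3-x)\sqrt{9-x}}+\frac{32}{(2-x)\sqrt{3-x}}+\frac{4(2+x)}{2-x}\right]-12-36J,
\]
where we used the last column of Table~\ref{tab:GH}.

\emph{The series $K_j$.} Rewrite (\ref{e:dz}) as $-z_j'=\rho(1-x)^{(j-3)/2}D_j(x)$, with
\begin{align*}
D_2&=\frac{4S_1}\rho,& D_3&=\frac{4(3S_2-S_1)}{\rho\sqrt{1-x}}+\frac{12S_1+24S_2}{\rho\sqrt{4-x}},\\
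D_4&=\frac{-G}{\rho(1-x)}+\frac{-H}{\rho\sqrt{(1-x)(4-x)}},& D_5&=\frac{-F}{\rho(1-x)\sqrt{4-x}}.
\end{align*}
By Lemma~\ref{l:pos}, all four series are positive. The explicit derivatives give
\begin{gather*}
G'(0)=\tfrac8{\sqrt3}-\tfrac{14}3,\qquad H'(0)=\tfrac8{\sqrt3}-\tfrac{58}3,\qquad F'(0)=\tfrac8{\sqrt3}-\tfrac{19}3,\\
G'(1)=5\sqrt2-4\sqrt3,\qquad \lim_{\rho\uparrow1}\sqrt{1-x}\,H'=12\sqrt6+4\sqrt3-12,\qquad\sqrt3F'(1)=\tfrac{66}{\sqrt5}-18 .
\end{gather*}
Hence, for $j=2,3,4,5$ in turn,
\begin{align*}
D_j(0)&=4,\quad14,\quad\tfrac{43}3-4\sqrt3,\quad\tfrac{19}6-\tfrac4{\sqrt3};\\
D_j(1)&=2\pi,\quad4+\tfrac{10\pi}{\sqrt3},\quad\tfrac{29}{\sqrt2}+4-6\sqrt3,\quad\tfrac{11}{\sqrt5}-3 .
\end{align*}
We have $z_j(0)=\pi^2d_j/36$. The sign moments are continuous up to $\rho=1$, where $\var(T)=0$ for every $n$. Thus $z_j(1)=0$. Integrating $-z_j'(r)$ over $\rho\le r\le1$, with the substitution $1-r^2=s(1-x)$, gives
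\[
v_j\define\frac{z_j(\rho)}{z_j(0)}=(1-x)^{\frac{j-1}2}K_j(x),\qquad
K_j(x)\define\frac{18}{\pi^2d_j}\int_0^1s^{\frac{j-3}2}D_j(1-s+sx)\,ds .
\]
The integral shows that $K_j$ is positive. Further,
\[
K_j(0)=1,\qquad K_j'(0)=\frac{j-1}2-\frac{18D_j(0)}{\pi^2d_j}=\alpha_j,\qquad K_j(1)=\frac{36D_j(1)}{\pi^2d_j(j-1)}=1+\beta_j .
\]
Now (\ref{e:closed}) becomes (\ref{e:pos}). The weights sum to $1$ by (\ref{e:U0}).

\emph{Statement 1).} On $(0,1)$ we have $z_2'<0$ and $z_j'\le0$ for all $j$.

\emph{Statement 2).} Convexity gives $1+\alpha_jx\le K_j(x)\le1+\beta_jx$, which proves (\ref{e:bounds}). The ratio of the bounds is at most $\max_j(1+\beta_j)/(1+\alpha_j)<1.23$. For $n=5$ all weights are positive, and the lower bound is exact to first order at $x=0$. So no $\alpha_j$ can be increased. If $n\to\infty$ with $n\sqrt{1-x}=1$, the $j$th term of (\ref{e:pos}) is asymptotic to $d_j(1+\beta_j)n^{-4}$. So no $\beta_j$ can be decreased.

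\emph{Statement 3).} Table~\ref{tab:const} shows that $\beta_{j+1}-\frac12<\alpha_j$ for $j=2,3,4$. For $0<x<1$, therefore,
\[
\sqrt{1-x}\,K_{j+1}(x)\le(1-\tfrac x2)(1+\beta_{j+1}x)<1+\alpha_jx\le K_j(x).
\]
That is, $v_2>v_3>v_4>v_5$. The ratio $p_j(n)/p_j(n+1)$ is proportional to $n+1-j$ on the support of $p(n+1)$. So $p(n+1)$ is strictly larger than $p(n)$ in the stochastic order, and $\sum_jp_j(n)v_j$ decreases strictly with $n$. Its limit is $v_5=36z_5/\pi^2=\sigma^2$.

\emph{Statement 4).} Put $y=n\sqrt{1-x}$. Since $p_j(n)=d_jn^{j-5}(1+O(1/n))$, we have, uniformly in $|\rho|<1$,
\[
\frac{n\var(r_S)}{\sigma^2(\rho)}=\big(1+O(1/n)\big)\left[1+\frac{11K_4}{K_5\,y}+\frac{30K_3}{K_5\,y^2}+\frac{18K_2}{K_5\,y^3}\right].
\]
As $1\le K_j<2$, the right side tends to $1$ exactly when $y\to\infty$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:mix}}\label{a:mix}
1) Condition on the component labels. The differences in (\ref{e:M}) are then centred normal with covariances (\ref{e:covmix}). Each moment involves two distinct $X$-differences and two distinct $Y$-differences, so its matrix is nonsingular. Averaging over the labels and applying Lemma~\ref{l:dec} gives the formula. In $M_c,M_e,M_e^*,M_f$, nonconsecutive factors involve disjoint observations. Their matrices are thus tridiagonal for every $\ell$, and part 2) of Lemma~\ref{l:W} applies.

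2) Take $\mu=0$. Condition on the labels, with $m$ regular observations and $\nu$ outliers. As $\lambda_X,\lambda_Y\to\infty$, the comparison of an outlier with a regular observation is eventually decided by the sign of the outlier. By bounded convergence it suffices to work with these limiting signs. Let $T_m$ be the statistic $T$ of the regular observations alone.

Suppose that $\nu\ge1$, and let $a$ be the sum of $\sgn X_j$ over the outliers. On the regular observations, $A$ equals their own vector of sign sums minus $a\mathbf 1$. Since $\sum_iA_i=0$, on the outliers $A=\eta+(ma/\nu)\mathbf 1$ with $\eta\perp\mathbf 1$. Define $b$ and $\zeta$ from the $Y$-values in the same way. Then
\[
T=T_m+\frac{mn}\nu ab+\langle\eta,\zeta\rangle,\qquad N_n=N_m+\frac{mn}\nu a^2+\|\eta\|^2 .
\]
Because $\rho'=0$, the pairs $(a,\eta)$ and $(b,\zeta)$ are i.i.d.\ and independent of $T_m$. We have $\mean a=0$ and $\mean a^2=\nu$, so
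\[
\mean\|\eta\|^2=N_n-N_m-mn=(\nu-1)\chi,\qquad\chi\define mn+\tfrac13\nu(\nu+1).
\]
By exchangeability, $\mean\eta=\mean(a\eta)=0$, and $\mean(\eta\eta^{\mathsf T})$ is $\chi$ times the projection onto $\mathbf 1^\perp$. Hence $T-T_m$ has conditional mean zero and conditional variance $m^2n^2+(\nu-1)\chi^2$. For $\nu=0$ this expression is zero, as it should be.

Lemma~\ref{l:dec} and Theorem~\ref{t:closed} give the conditional mean and variance of $T_m$. The law of total variance, with $\mean m^{[j]}=\bar\epsilon^{\,j}n^{[j]}$, now yields (\ref{e:lim}).

Finally, $m/n\to\bar\epsilon$ in probability and $N_n^2\sim n^6/9$. Also $\var(m^{[2]})=O(n^3)$ and $\var(m^{[3]})=9\epsilon\bar\epsilon^{\,5}n^5+O(n^4)$. These give (\ref{e:lim2}).\hfill$\blacksquare$

\end{document}
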